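# A histogram proof of the strong consistency of projection pursuit discriminant analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Renaud (2002, Theorem 3) showed that kernel and linear wavelet estimators of the one-dimensional marginals of a density are strongly consistent, uniformly over all directions, in the supremum and $L_1$ norms. The Bayes risk strong consistency of projection pursuit discriminant analysis follows. We give a short, self-contained proof. One deterministic inequality reduces both estimators to a histogram with narrow bins, and the histogram requires only a binomial tail bound. No Vapnik–Chervonenkis theory is used. The argument also weakens the bandwidth condition from $Nh^2/\log^{1+\gamma}N\to\infty$ to $Nh/\log N\to\infty$.

*Some key words:* Bayes risk; Histogram; Kernel; Projection pursuit; Strong consistency; Wavelet.

## 1. INTRODUCTION

Projection pursuit discriminant analysis (Posse, 1992) classifies multivariate observations along the direction in which the estimated group densities overlap least. Since the data select this direction, consistency of the rule calls for density estimators that converge in all directions at once. The main theorem of Renaud (2002), his Theorem 3, provides this for convolution kernels and for wavelets, neither of which need be compactly supported.

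This paper derives that theorem from a simple observation. Cut the line into bins much narrower than the bandwidth, and spread each projected observation evenly over its bin. The estimator hardly changes, and it becomes a local average of the histogram. The probabilistic work is thereby reduced to counting points in slabs, and involves neither the kernel nor the wavelet.

Section 2 fixes the notation. In § 3 we state the theorem and compare the argument with earlier ones, and in § 4 we note two by-products. The Appendix contains the whole proof.

## 2. BACKGROUND

### 2·1. *Density estimation with kernels and wavelets*

Let $X_1,X_2,\ldots$ be independent with density $f$ on $R^M$. For $\theta$ in the unit sphere $\mathscr S^{M-1}$, the density of $\theta'X_1$ is $f^\theta(x)=\int_{\theta^\perp}f(x\theta+w)\,dw$. We estimate it by

$$\hat f^\theta(x)=\frac1N\sum_{i=1}^N K_h(x,\theta'X_i),\qquad K_h(x,y)=h^{-1}K(x/h,y/h),\tag{2·1}$$

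where $h=h(N)$ and $K$ is of one of two types.

For the *convolution kernel estimator*, $K(x,y)=K_0(x-y)$, where $K_0$ is integrable, has bounded variation and satisfies $\int K_0=1$. It may take negative values.

For the *linear wavelet estimator*, $h=2^{-j_0}$ and $K(x,y)=\sum_{k\in Z}\phi(x-k)\phi(y-k)$. Here $\phi$ is a scaling function, so that the $K_h$ are the kernels of orthogonal projections that increase to the identity of $L_2$. We assume that $\phi$ has bounded variation and that $|\phi(x)|\le\Omega(|x|)$, with $\Omega$ bounded, nonincreasing and integrable on $[0,\infty)$.

The identity $\int K(x,y)\,dy=1$ holds for almost every $x$, and for every $x$ if $\phi$ is right- or left-continuous; this is checked in the Appendix. Like Renaud, who uses the identity at every $x$, we work with a version of $\phi$ for which it holds everywhere.

### 2·2. *Discriminant analysis by projection pursuit*

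Consider $G$ groups with densities $f_g$ and prior probabilities $\pi_g>0$. Of $N$ independent labelled observations, $N_g$ come from group $g$. These give $\hat\pi_g=N_g/N$ and an estimator $\hat f_g^\theta$ of the form (2·1), with bandwidth either $h(N)$ or $h(N_g)$.

A rule consists of a direction $\theta$ and a Borel partition $\mathscr R=\{\mathscr R_1,\ldots,\mathscr R_G\}$ of the line, and it assigns $z$ to group $g$ when $\theta'z\in\mathscr R_g$. Its error probability and estimated error probability are

$$\Pi(\mathscr R,\theta)=1-\sum_{g=1}^G\pi_g\int_{\mathscr R_g}f_g^\theta,\qquad \hat\Pi(\mathscr R,\theta)=1-\sum_{g=1}^G\hat\pi_g\int_{\mathscr R_g}\hat f_g^\theta .$$

## 3. CONSISTENCY OF THE ESTIMATED RULES

THEOREM 1. *Let $f$ be a uniformly continuous density on $R^M$ with bounded support, and let $\hat f^\theta$ be either estimator of § 2·1. If $h\to0$ and $Nh/\log N\to\infty$, then, almost surely,*

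$$\sup_{\theta\in\mathscr S^{M-1}}\ \sup_{x\in R}|\hat f^\theta(x)-f^\theta(x)|\to0,\tag{3·1}$$

$$\sup_{\theta\in\mathscr S^{M-1}}\int_R|\hat f^\theta(x)-f^\theta(x)|\,dx\to0.\tag{3·2}$$

*If every $f_g$ is uniformly continuous with bounded support, then, almost surely,*

$$\sup_{\mathscr R,\theta}|\hat\Pi(\mathscr R,\theta)-\Pi(\mathscr R,\theta)|\to0.\tag{3·3}$$

This contains Theorem 3 of Renaud (2002), whose hypotheses are stronger. For kernels he requires that $K_0$ be continuous and that $Nh^2/\log^{1+\gamma}N\to\infty$ for some $\gamma>0$. For wavelets he requires that $|x|\Omega(|x|)$ be integrable and that the level grow with $2^{j_0}=O\{(N/\log^{1+\gamma}N)^{1/2}\}$. Either rate implies $Nh/\log N\to\infty$. His text calls the second a minimal rate, but the formula and his proof make it an upper bound. Some upper bound is necessary, since the Haar estimator with $2^{j_0}\ge N^2$ is at least $N$ at each projected observation.

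As Renaud reports, (3·1) for compactly supported kernels is due to E. Elguero, in a 1988 thesis, and (3·3) in that case to Posse (1992). Renaud's proof separates the bias from the stochastic error. It bounds the latter by the empirical discrepancy over half-spaces, integrating by parts in the manner of Nadaraya (1965). This takes four estimates, one for each estimator and each norm. The discrepancy is then controlled by a Vapnik–Chervonenkis inequality quoted from Diaconis & Freedman (1984). For unprojected data, sharp rates are known for kernels (Einmahl & Mason, 2005) and for compactly supported wavelets (Giné & Nickl, 2009). They rest on heavier tools, namely uniform entropy bounds and Talagrand's inequality.

The present proof quotes none of these results. It treats both estimators in one estimate, and it obtains (3·2) from (3·1) in one line. Its only probabilistic tools are Markov's inequality, the Borel–Cantelli lemma and the strong law for the proportions $\hat\pi_g$.

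The individual devices are classical. The closest in spirit is the approximation of a kernel by step functions, used for unprojected data by Bertrand-Retali (1978), Devroye & Wagner (1980) and Devroye (1983). Binned kernel estimators were studied by Scott & Sheather (1985). Enclosing sets between members of a finite family is the bracketing method of Blum (1955) and DeHardt (1971), and the binomial bound is obtained by the method of Chernoff (1952). The facts about the wavelet kernel are standard (Härdle et al., 1998, Ch. 8), and are reproved for completeness. Our contribution is the reduction of the whole theorem to one histogram, through inequality (A·1).

COROLLARY 1. *Under the conditions for (3·3), let $\Pi^*=\inf\Pi$, and let $(\hat{\mathscr R},\hat\theta)$ minimise $\hat\Pi$, exactly or to within $o(1)$. Then $\hat\Pi(\hat{\mathscr R},\hat\theta)\to\Pi^*$ and $\Pi(\hat{\mathscr R},\hat\theta)\to\Pi^*$ almost surely.*

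*Proof.* Both $|\inf\hat\Pi-\Pi^*|$ and $|\hat\Pi(\hat{\mathscr R},\hat\theta)-\Pi(\hat{\mathscr R},\hat\theta)|$ are at most the supremum in (3·3). □

## 4. TWO EXTENSIONS

In practice the bandwidth is chosen from the data, separately for each direction. Inequalities (A·1) and (A·3) hold for all $h$ simultaneously, and the histogram depends only on its bin width $b$. Let $a_N\le c_N$ be deterministic, with $c_N\to0$ and $Na_N/\log N\to\infty$. Taking $b=(a_NN^{-1}\log N)^{1/2}$ shows that (3·1) and (3·2) hold uniformly over $h\in[a_N,c_N]$, and hence for any selector confined to this range.

Not all Daubechies scaling functions have bounded variation, as Giné & Nickl (2009) point out. The proof uses that assumption only to bound a sum of oscillations. In the notation of the Appendix, with $\delta=b/h\le1$, we have in any case

$$b\sum_I\operatorname{osc}_I K_h(x,\cdot)\le A\int\operatorname{osc}_{(u-\delta,u+\delta)}\phi\;du .$$

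The integrand is at most $2\Omega\{\max(|u|-1,0)\}$, and it tends to zero with $\delta$ at each continuity point of $\phi$. The right-hand side can therefore replace $Vb/h$ in (A·1), and Theorem 1 remains true when $\phi$ is continuous almost everywhere rather than of bounded variation.

## APPENDIX

### *Proof of Theorem 1*

*Preliminaries.* Let $f$ vanish outside the ball of radius $r$ about the origin. Then $f^\theta$ vanishes outside $[-r,r]$, and the integral defining it can be restricted to $|w|\le r$. Hence, for all $\theta$,

$$0\le f^\theta\le B,\qquad |f^\theta(x)-f^\theta(y)|\le\omega(|x-y|),$$

where $B$ and $\omega$ are $(2r)^{M-1}$ times the maximum and the modulus of continuity of $f$, respectively. The function $\omega$ is bounded and tends to zero at the origin.

For both estimators there are an integrable function $L$ and a constant $V$ such that, for all $x$ and $y$,

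(i) $|K(x,y)|\le L(x-y)$;

(ii) $K(x,\cdot)$ has total variation at most $V$;

(iii) $\int K(x,y)\,dy=1$.

For convolution kernels these are the assumptions. For wavelets, the series $\sum_k|\phi(x-k)|$ converges locally uniformly and is at most $A=2\Omega(0)+2\int_0^\infty\Omega$. This gives (ii), with $V$ equal to $A$ times the variation of $\phi$. It also gives (i), with $L(u)=2A\Omega(|u|/2)$, because one of $|x-k|$ and $|y-k|$ is at least $|x-y|/2$.

To check the normalisation (iii), put $m(x)=\int K(x,y)\,dy=(\int\phi)\sum_k\phi(x-k)$, which has period 1. On $[0,1]$, the level-$j$ projection of the indicator of $[-1,2]$ tends to 1 in $L_2$, and by (i) it differs from $m(2^jx)$ by at most $\int_{|u|>2^j}L$. Thus $\int_0^1|m(x)-1|^2dx=\int_0^1|m(2^jx)-1|^2dx\to0$. So $m=1$ almost everywhere, and everywhere if $\phi$, and with it $m$, is right- or left-continuous.

*Step 1: Reduction to a histogram.* Put $b=(hN^{-1}\log N)^{1/2}$, so that

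$$b/h\to0,\qquad Nb/\log N\to\infty .$$

Call the intervals $I=[kb,(k+1)b)$, for $k\in Z$, bins. Write $P^\theta$ and $P_N^\theta$ for the true and empirical laws of the $\theta'X_i$. Define the histogram and its error by

$$H^\theta(y)=P_N^\theta(I)/b\quad(y\in I),\qquad \Delta=\sup_{\theta,y}|H^\theta(y)-f^\theta(y)| .$$

Fix $\theta$ and $x$, and let $\kappa=K_h(x,\cdot)$. If each term $\kappa(\theta'X_i)$ in (2·1) is replaced by the mean of $\kappa$ over the bin $I$ containing $\theta'X_i$, then $\hat f^\theta(x)$ becomes $\int\kappa H^\theta$. Each term changes by at most $\operatorname{osc}_I\kappa=\sup_I\kappa-\inf_I\kappa$, and by (ii) the sum of these oscillations over all bins is at most $V/h$. Since $P_N^\theta(I)\le(B+\Delta)b$,

$$\Big|\hat f^\theta(x)-\int\kappa H^\theta\Big|\le\sum_IP_N^\theta(I)\operatorname{osc}_I\kappa\le(B+\Delta)Vb/h .$$

By (iii), $\int\kappa H^\theta-f^\theta(x)=\int\kappa(y)\{H^\theta(y)-f^\theta(x)\}\,dy$, and the expression in braces is at most $\Delta+\omega(|x-y|)$ in absolute value. Using (i), we conclude that

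$$\sup_{\theta,x}|\hat f^\theta(x)-f^\theta(x)|\le(B+\Delta)\frac{Vb}{h}+\int L(u)\{\Delta+\omega(h|u|)\}\,du .\tag{A·1}$$

By dominated convergence, (3·1) follows once we show that $\Delta\to0$ almost surely.

*Step 2: Convergence of the histogram.* Take $N$ so large that $b>2/N$. Only the $O(N)$ bins meeting $[-r,r]$ matter, since $H^\theta$ and $f^\theta$ vanish on the others. Let $I^+$ and $I^-$ be the half-open intervals obtained by lengthening and shortening $I$ by $1/N$ at each end.

Divide $R^M$ into a grid of cubes of diameter $1/(rN)$, and pick a unit vector in each cube that meets the sphere. This gives a set $T$ of $O(N^M)$ directions. For every $\theta$ there is a $\tau\in T$ such that $|\theta'z-\tau'z|\le1/N$ whenever $|z|\le r$. Therefore

$$P_N^\tau(I^-)\le P_N^\theta(I)\le P_N^\tau(I^+),\qquad P^\tau(I^-)\le P^\theta(I)\le P^\tau(I^+).$$

As $P^\tau(I^+)-P^\tau(I^-)\le4B/N$, it follows that

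$$|P_N^\theta(I)-P^\theta(I)|\le\max_\pm|P_N^\tau(I^\pm)-P^\tau(I^\pm)|+4B/N .\tag{A·2}$$

Each $\hat p=P_N^\tau(I^\pm)$ is a binomial proportion with mean $p\le2Bb$. For $|t|\le1$,

$$E\,e^{tN(\hat p-p)}\le e^{Np(e^t-1-t)}\le e^{2BNbt^2}.$$

Markov's inequality with $t=\pm\varepsilon$, where $0<\varepsilon\le1$, gives

$$\mathrm{pr}(|\hat p-p|\ge4B\varepsilon b)\le2\exp(-2B\varepsilon^2Nb).$$

There are $O(N^{M+1})$ such proportions, and $\sum_NN^{M+1}\exp(-2B\varepsilon^2Nb)<\infty$ because $Nb/\log N\to\infty$. By the Borel–Cantelli lemma, almost surely all of them are within $4B\varepsilon b$ of their means for all large $N$. Also $|P^\theta(I)/b-f^\theta(y)|\le\omega(b)$ for $y\in I$. Hence, by (A·2), eventually

$$\Delta\le4B\varepsilon+4B/(Nb)+\omega(b).$$

Letting $N\to\infty$, and then $\varepsilon\to0$ along a sequence, shows that $\Delta\to0$ almost surely. This proves (3·1).

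*Step 3: The integral norm and the error probabilities.* If $|x|>r+1$, then $f^\theta(x)=0$ and $|x-\theta'X_i|>1$ for every $i$. Thus, by (i),

$$\int_R|\hat f^\theta-f^\theta|\le2(r+1)\sup_x|\hat f^\theta(x)-f^\theta(x)|+\int_{|u|>1/h}L(u)\,du,\tag{A·3}$$

and (3·2) follows from (3·1).

Finally, for every $\mathscr R$ and $\theta$,

$$|\hat\Pi(\mathscr R,\theta)-\Pi(\mathscr R,\theta)|\le\sum_{g=1}^G\Big(|\hat\pi_g-\pi_g|+\int_R|\hat f_g^\theta-f_g^\theta|\Big).$$

Condition on the sequence of labels, for which $N_g/N\to\pi_g>0$ almost surely. Group $g$ is then an independent sample from $f_g$, and its bandwidth, whether $h(N)$ or $h(N_g)$, satisfies the conditions of the theorem as a sequence in $N$. The argument above applies with $N_g$ binomial trials in place of $N$, which alters only the constant in the exponent. So (3·2) holds for every group, and (3·3) follows. □

## REFERENCES

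BERTRAND-RETALI, M. (1978). Convergence uniforme d'un estimateur de la densité par la méthode du noyau. *Rev. Roumaine Math. Pures Appl.* **23**, 361–85.

BLUM, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26**, 527–9.

CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

DEHARDT, J. (1971). Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.* **42**, 2050–5.

DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11**, 896–904.

DEVROYE, L. & WAGNER, T. J. (1980). The strong uniform consistency of kernel density estimates. In *Multivariate Analysis V*, Ed. P. R. Krishnaiah, pp. 59–77. Amsterdam: North-Holland.

DIACONIS, P. & FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

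EINMAHL, U. & MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–403.

GINÉ, E. & NICKL, R. (2009). Uniform limit theorems for wavelet density estimators. *Ann. Prob.* **37**, 1605–46.

HÄRDLE, W., KERKYACHARIAN, G., PICARD, D. & TSYBAKOV, A. (1998). *Wavelets, Approximation, and Statistical Applications*, Lecture Notes in Statistics, **129**. Berlin: Springer-Verlag.

NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Prob. Applic.* **10**, 186–90.

POSSE, C. (1992). Projection pursuit discriminant analysis for two groups. *Commun. Statist.* A **21**, 1–19.

RENAUD, O. (2002). The discrimination power of projection pursuit with different density estimators. *Biometrika* **89**, 129–43.

SCOTT, D. W. & SHEATHER, S. J. (1985). Kernel density estimation with binned data. *Commun. Statist.* A **14**, 1353–9.
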